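# How many states does a tracking estimator need? Limits of profiling on the initial condition in ordinary differential equations

Claude

*Autonomous unpublished manuscript*

**Summary.** The profiled tracking estimator of Clairon (2018) eliminates unknown initial conditions by iterating linear-quadratic problems built on a pseudo-linear representation of the model. Its consistency for nonlinear models was left open, together with the question of whether the true trajectory is a global attractor of the iteration. We answer both questions negatively. For a cubic oscillator with observed velocity, every continuous pseudo-linear representation in the original coordinates, every penalty and every starting point at which the algorithm is defined give an inconsistent estimator on an open set of identifiable initial conditions. We then let the algorithm use additional states and an arbitrary linearization. For models with $d\ge2$ states, one of them observed, the number of states required is exactly $2d+1$, in the following sense. A generic model has a scheme with $2d+1$ states and a small penalty which converges globally on every observation window. On a nonempty open set of models, every autonomous scheme with at most $2d$ states, whatever its penalty, is ill posed or has a spurious fixed point on all sufficiently short windows. Under identifiability and embedding conditions, the enlarged scheme gives an estimator with mean square error $O(1/n)$ after $O(\log n)$ iterations from any starting point.

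*Keywords*: Ordinary differential equation; tracking estimator; pseudo-linear representation; inconsistency; observability

## 1. Introduction

Consider an Ordinary Differential Equation (ODE)

$$\dot x(t)=f_\theta(x(t)),\qquad x(0)=x_0, \tag{1}$$

where $x\in\mathbb R^d$, the map $(\theta,x)\mapsto f_\theta(x)$ is $C^\infty$, and $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. The first coordinate of the true solution $X^*$, which corresponds to $(\theta^*,x_0^*)$, is measured with error:

$$Y_i=CX^*(t_i)+\epsilon_i,\qquad t_i=i\Delta,\quad \Delta=T/n,\quad 0\le i\le n. \tag{2}$$

Here $C=(1,0,\dots,0)$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$. The target is $\theta^*$, and $x_0^*$ is a nuisance parameter.

Tracking estimators add a control to (1) and balance the fit to the data against the size of that control. In a linear model the resulting cost is quadratic in $x_0$, which can therefore be eliminated in closed form (Clairon and Brunel, 2014). Clairon (2018) carries this over to nonlinear models with the iteration of Çimen and Banks (2004). One writes $f_\theta(x)=A_\theta(x)x$, freezes $A_\theta$ along the current trajectory, solves the linear problem over the control and the initial value, and repeats. The same device underlies the mixed effect method of Clairon et al. (2021).

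The asymptotic theory of this profiled estimator, denoted $\widehat\theta^{T,CI}$ in Clairon (2018), covers linear models only. The remark which closes Section 3 of that paper isolates the missing step, namely that the true trajectory should be a global attractor of the iteration. We know of no later result on this question. For a related iteration in predictive control, Hespe and Werner (2021) give conditions for local convergence.

One failing example would not settle the matter, because the representation is not unique. A user can change $A_\theta$, change the penalty, or add artificial states. We therefore look for obstructions that survive these choices, and we obtain three results.

(a) In the original coordinates, no choice restores consistency. For one planar cubic model with $\theta^*=1$, whatever the representation, the penalty and the admissible starting point, the estimator concentrates near $2$ for an open set of initial conditions (Theorem 1).

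(b) If states may be added, $2d+1$ of them suffice for global convergence in generic models. On an open set of models, no scheme with $2d$ states or fewer converges globally on short windows (Theorems 2 to 4).

(c) Under identifiability and embedding conditions, the enlarged scheme gives a $\sqrt n$-consistent profiled estimator for nonlinear, partially observed models (Theorem 5).

The number $2d+1$ is familiar. That many samples or derivatives of a generic output determine the state (Takens, 1981; Aeyels, 1981; Gauthier and Kupka, 2001). Similar counts govern the number of experiments needed for identification (Sontag, 2002) and the dimension of observers (Andrieu and Praly, 2006). These results do not give our lower bound, because the algorithm receives the entire output curve, and in the models of (b) this curve determines the state. What has to be shown is that no linearization or penalty lets a scheme with $2d$ states exploit that information. The upper bound borrows the canonical form and the scaling of high-gain observers (Gauthier et al., 1992). Estimators with the parametric rate can also be built by presmoothing (Gugushvili and Klaassen, 2012), but our subject is the profiled iteration itself.

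Section 2 defines the class of algorithms. Section 3 states the results and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Model and methodology

### 2.1. Formal definition of a scheme

Fix a closed ball $\mathcal K\subset\mathbb R^d$ containing the states of interest. We write $C=(1,0,\dots,0)$ in every dimension, and we omit $\theta$ when it is fixed. A *scheme of dimension $D$* consists of:

- a smooth injective map $\iota:\mathcal K\to\mathbb R^D$ and a locally Lipschitz vector field $F$ on $\mathbb R^D$, such that $C\iota(x)=Cx$ and $\iota'(x)f(x)=F(\iota(x))$;
- a smooth matrix field $A:\mathbb R^D\to\mathbb R^{D\times D}$;
- a matrix $B$ with $D$ rows and a positive definite weight $U$.

Given a signal $y$ and a continuous curve $z$, let $Q_y(z)$ be the trajectory $x$ which solves

$$\min_{x(0),\,u}\ \int_0^T\big(|Cx-y|^2+u^\top Uu\big)\,dt\quad\text{subject to}\quad \dot x=F(z)+A(z)(x-z)+Bu. \tag{3}$$

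The algorithm is $z^l=Q_y(z^{l-1})$. A *starting point* $x^r$ means the constant curve $z^0\equiv x^r$.

The algorithm of Clairon (2018) is the case $D=d$, $\iota=\mathrm{id}$ and $A(z)z=F(z)=f(z)$. Dropping the identity $A(z)z=F(z)$ amounts to adjoining a state equal to $1$, as the examples of that paper do. This state is known, and we do not count it in $D$. The choice $A=F'$ gives the Gauss–Newton method, or iterated Kalman smoother (Bell, 1994).

Let $\Psi_z$ be the transition matrix of $\dot x=A(z)x$, with $\Psi_z(0)=I$. Problem (3) has a unique solution exactly when this system is *observable*, that is, when $C\Psi_zv\equiv0$ on $[0,T]$ implies $v=0$. The scheme is *well posed* on $[0,T]$ if this holds for every continuous $z$. It is *globally convergent* on $[0,T]$ if, in addition, $z^l\to\iota(X^*)$ uniformly for every continuous $z^0$, whenever $y=CX^*$ and $X^*$ is a solution of (1) that stays in $\mathcal K$.

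Put $W=BU^{-1}B^\top$. By convexity, $x$ solves (3) if and only if there is a $q$ with

$$\dot x=F(z)+A(z)(x-z)+Wq,\qquad \dot q=-A(z)^\top q+C^\top(Cx-y),\qquad q(0)=0, \tag{4}$$

and $q(T)=0$. By variation of constants, the last condition is equivalent to

$$\int_0^T(Cx-y)\,C\Psi_z\,dt=0. \tag{5}$$

### 2.2. The profiled estimator

For the data (2), write $\delta x_i=(x_{i+1}-x_i)/\Delta$. As in the asymptotic analysis of Clairon (2018), problem (3) is replaced by

$$\min_{x_0,\,u}\ \Delta\sum_{i=0}^n|Cx_i-Y_i|^2+\Delta\sum_{i=0}^{n-1}u_i^\top Uu_i,\qquad \delta x_i=F_\theta(z_i)+A_\theta(z_i)(x_i-z_i)+Bu_i.$$

Let $S_n^l(\theta)$ be the minimum value at iteration $l$ from the starting point $x^r$. The estimator $\widehat\theta_n^{\,l}$ is any minimizer of $S_n^l$ on $\Theta$.

### 2.3. Output derivatives and the canonical scheme

Let $X_\xi$ be the solution of (1) starting at $\xi$, and set

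$$h_j(\xi)=\frac{d^j}{dt^j}CX_\xi(t)\Big|_{t=0},\qquad H_k=(h_0,\dots,h_{k-1})^\top .$$

A *crossing of order $k$* is a pair $\xi_0\ne\eta_0$ in the interior of $\mathcal K$ with $H_k(\xi_0)=H_k(\eta_0)$. It is *transversal* if the differential of $(\xi,\eta)\mapsto H_k(\eta)-H_k(\xi)$ is onto at that pair. A transversal crossing of order $k$ is also one of every lower order.

Suppose instead that $H_D$ is an injective immersion on $\mathcal K$. By compactness,

$$|\xi-\xi'|\le c\,|H_D(\xi)-H_D(\xi')|,\qquad |h_D(\xi)-h_D(\xi')|\le\Lambda_0|H_D(\xi)-H_D(\xi')| \tag{6}$$

on $\mathcal K$. The constants are uniform in $\theta$ if the assumption holds throughout $\Theta$. Let $\varphi$ be a $\Lambda$-Lipschitz function on $\mathbb R^D$ with $\varphi\circ H_D=h_D$ on $\mathcal K$. It can be taken smooth, because $H_D$ embeds a neighbourhood of $\mathcal K$. Another choice, for any $\Lambda\ge\Lambda_0$, is the extension of McShane (1934):

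$$\varphi(x)=\min_{\xi\in\mathcal K}\big\{h_D(\xi)+\Lambda|x-H_D(\xi)|\big\}. \tag{7}$$

With $Jx=(x_2,\dots,x_D,0)^\top$, the *canonical scheme* is

$$\iota=H_D,\qquad B=(0,\dots,0,1)^\top,\qquad F(x)=Jx+B\varphi(x),\qquad A=J,\qquad U=\lambda>0.$$

## 3. Theoretical analysis

### 3.1. Inconsistency for every pseudo-linear representation

Consider an asymmetric Duffing oscillator whose velocity is observed:

$$\dot x_1=-\theta g(x_2),\qquad \dot x_2=x_1,\qquad g(s)=\tfrac13s(s-1)(s-3), \tag{8}$$

with $\Theta=[1/2,3]$ and $\theta^*=1$.

Every trajectory other than an equilibrium identifies $(\theta,x_0)$. Indeed, a solution with the same output has second coordinate $X_2^*+k$ for a constant $k$. Then $\theta g(s+k)=g(s)$ on an interval, and the two leading coefficients give $\theta=1$ and $k=0$. The Fisher information is nonsingular too, because $\tau g+kg'\equiv0$ forces $\tau=k=0$.

**Theorem 1.** *Let $A_\theta(x,t)$ be any jointly continuous matrix field with $A_\theta(x,t)x=f_\theta(x)$ for model (8). Fix $T$, $B$ and $U$. Let $\mathcal R$ be a compact set of starting points $x^r$ such that $\dot x=A_\theta(x^r,t)x$ is observable on $[0,T]$ for all $\theta\in\Theta$. For every $\kappa>0$ there is an $a_0>0$ such that, if $0<|x_0^*-(0,3)^\top|\le a_0$, then*

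$$\mathbb P\Big(|\widehat\theta_n^{\,l}-2|\le\kappa\ \text{ for all } l\ge2\text{ and all }x^r\in\mathcal R\Big)\longrightarrow1\qquad(n\to\infty).$$

*Moreover, all noiseless continuous-time iterates $z^l$, $l\ge1$, stay within $\kappa$ of the origin, whereas $X^*$ stays within $\kappa$ of $(0,3)^\top$.*

Both questions of Clairon (2018) thus have a negative answer. The iteration fits the linearization at the wrong equilibrium, and further iterations do not correct it.

**Remark.** The assumption on $\mathcal R$ only says that the first step is defined. It holds near the origin for every representation. For the representation with rows $(0,-\theta g(x_2)/x_2)$ and $(1,0)$, it holds whenever $x_2^r\notin\{1,3\}$. The compact support condition of Clairon (2018) can be met by cutting $A_\theta$ off outside a large ball, which changes nothing in the proof.

### 3.2. Lower bound on the number of states

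The equilibria of (8) share the same output, which is not a generic feature. The next result only requires finitely many derivatives of two outputs to agree. It applies to schemes of any dimension.

**Theorem 2.** *Fix $\theta$ and a scheme of dimension $D$ which is well posed on arbitrarily short windows. Let $(\xi_0,\eta_0)$ be a crossing of order $D$, and put $\gamma=|\iota(\xi_0)-\iota(\eta_0)|>0$.*

*(a) Suppose the crossing is transversal. For every sufficiently small $T$ there are a solution $X^*$ in $\mathcal K$ and a fixed point $z$ of $Q_{CX^*}$ such that*
$$|z(t)-\iota(X^*(t))|\ge\gamma/2\qquad\text{for all }t\in[0,T].$$

*(b) Suppose $F$ is smooth, and fix a starting point and $l\ge1$. For every sufficiently small $T$, the iterate computed from $y=CX^*$ satisfies $|z^l(0)-\iota(X^*(0))|\ge\gamma/3$ for at least one of $X^*=X_{\xi_0}$ and $X^*=X_{\eta_0}$.*

Part (a) excludes global convergence. Part (b) concerns the constant starting curves used in practice, and excludes convergence that is uniform over short windows.

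**Remark.** In (a), the threshold on $T$ depends on $(B,U)$ only through an upper bound on $|W|$, so increasing the penalty does not help. The proof of (a) uses well-posedness only through the linear independence of the derivatives of orders $0,\dots,D-1$ of $C\Psi_z$ at $t=0$, for the single curve $z=\iota(X_{\xi_0})$. Under that condition it also covers schemes which are singular along other curves, as Gauss–Newton may be.

### 3.3. A matching upper bound

**Condition 1:** For all $\theta\in\Theta$, $H_{D,\theta}$ is an injective immersion on $\mathcal K$.

**Theorem 3.** *There is a constant $b_D>0$, depending only on $D$, with the following property. Under Condition 1, if*

$$\min\big(T,\lambda^{1/(2D)}\big)\le b_D/(1+\Lambda), \tag{9}$$

*then the canonical scheme is globally convergent on $[0,T]$, and*
$$\|z^l-\iota(X^*)\|_\infty\le c\,2^{-l}\,\|z^0-\iota(X^*)\|_{L^2}\qquad(l\ge1),$$
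*where $c$ depends only on $D$ and $\Lambda$.*

One small value of $\lambda$ therefore serves all windows. Since $\varphi$ may be smooth, Theorem 3 is a counterpart to both parts of Theorem 2. We now give smooth vector fields the $C^{2d}(\mathcal K)$ topology and combine the two theorems.

**Theorem 4.** *Let $d\ge2$.*

*(a) The vector fields for which $H_{2d}$ is an immersion and $H_{2d+1}$ is injective on $\mathcal K$ form an open dense set $\mathcal G$. Each of them has a scheme of dimension $2d+1$ which is globally convergent on $[0,T]$ for every $T>0$.*

*(b) There is a nonempty open subset of $\mathcal G$, containing polynomial fields, on which every scheme of dimension at most $2d$ fails to be globally convergent for all sufficiently small $T$.*

Particular models can need fewer states. For the FitzHugh–Nagumo model with observed potential, $H_2$ is a diffeomorphism and Theorem 3 applies with $D=2$.

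### 3.4. Asymptotic analysis of the enlarged estimator

Let $\mathcal T\subset\Theta\times\mathcal K$ be a compact set of possible true values. We need two further conditions.

**Condition 2:** For all $\theta\in\Theta$, $H_{D-1,\theta}$ is an immersion on $\mathcal K$.

**Condition 3:** For all $(\theta^*,x_0^*)\in\mathcal T$, the solution $X^*$ stays in $\mathcal K$ on $[0,T]$, and:

- no solution in $\mathcal K$ with parameter in $\Theta\setminus\{\theta^*\}$ has output $CX^*$;
- if $\dot\zeta=\partial_xf_{\theta^*}(X^*)\zeta+\partial_\theta f_{\theta^*}(X^*)\tau$ and $C\zeta\equiv0$, then $\tau=0$.

Conditions 1 and 2 hold with $D=2d+1$ when all the $f_\theta$ lie in $\mathcal G$. Condition 3 is global and first-order identifiability of the original model. The enlarged equation has additional solutions, and nothing is assumed about them.

**Theorem 5.** *Under Conditions 1 to 3 there is a $\Lambda_1$ with the following property. Use the canonical scheme with the extension (7), with $\Lambda\ge\Lambda_1$ and with $\lambda$ satisfying (9). For every starting point there are $c$ and $n_0$ such that*

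$$\sup_{\mathcal T}\ \mathbb E\,|\widehat\theta_n^{\,l}-\theta^*|^2\le c\,\big(n^{-1}+4^{-l}\big)\qquad\text{for all }n\ge n_0,\ l\ge1 .$$

The parametric rate is thus reached after $\lceil\frac12\log_2n\rceil$ iterations, without presmoothing and without a preliminary estimate of $x_0^*$.

## 4. Conclusion

The consistency theorem for the profiled tracking estimator does not extend from linear to general nonlinear models, and no choice of the matrix $A_\theta$ makes it extend. Global convergence can be recovered for generic models by adding states. The smallest number that works for generic models and all windows is $2d+1$.

Our results have the following limits. They concern one observed coordinate. In Theorems 2 and 4(b) the scheme is fixed before the window shrinks, and we do not show that the spurious fixed point attracts other curves. Inconsistency itself is proved only in the setting of Theorem 1. Theorem 5 gives a rate but no limit law. The minimal dimension for several outputs, or for schemes tuned to a given window, remains open.

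## Appendix A. Notation

In continuous time, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,T]$, and $\delta x$ means $\dot x$. On the grid, $\langle v,w\rangle=\Delta\sum_iv_i^\top w_i$, where $i\le n$ for states and $i\le n-1$ for controls. The letter $c$ denotes constants which may change from line to line. Put

$$E(x,u)^2=\|Cx\|^2+\langle u,Uu\rangle,\qquad \nu_n=\max_{k\le n}\Big|\Delta\sum_{i\le k}\epsilon_i\Big|.$$

Doob's inequality gives $\mathbb E\nu_n^2\le4\sigma^2\Delta^2(n+1)=O(1/n)$. Lemmas 8 to 10 are proved in Appendix F, independently of everything else.

## Appendix B. Inconsistency

*Proof of Theorem 1.* Letting $s\to0$ in $A_\theta(sx,t)x=f_\theta(sx)/s$ shows that, for every representation,

$$A_\theta(0,t)=A_\theta^0:=\begin{pmatrix}0&-\theta\\1&0\end{pmatrix}.$$

This matrix is observable. Since $g'(3)=2$, the linearization of the true model at $(0,3)^\top$ is $A_2^0$. Write $x_0^*=(0,3)^\top+a\omega$ with $|\omega|=1$ and $0<a\le1$. Uniformly in $\omega$ and $t$,

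$$X^*=(0,3)^\top+O(a),\qquad CX^*=a\,y_\omega+O(a^2),\qquad y_\omega(t)=Ce^{A_2^0t}\omega .$$

Apply Lemma 8 to the compact family formed by the $A_\theta^0$ and the $A_\theta(x^r,\cdot)$. We work with large $n$ on the event $\nu_n\le a^2$, whose probability tends to one. No constant below depends on $a,\omega,\theta,l,n$ or $x^r$.

*Step 1: the iterates stay near the origin.* Suppose the frozen matrices at iteration $l$ are covered by Lemma 8, as they are for $l=1$. The frozen equation is homogeneous, so $(x,u)=(0,0)$ is feasible. Comparing the minimizer with it gives

$$E(x,u)^2\le2\langle Y,Cx\rangle\le c\,(a+\nu_n)E(x,u).$$

Lemma 8 then yields $\|z^l\|_\infty\le ca$. By uniform continuity, the matrices at iteration $l+1$ lie within $\varrho(a)$ of $A_\theta^0$, where $\varrho(a)\to0$ as $a\to0$. For small $a$ they are again covered by Lemma 8, so both bounds hold for all $l\ge1$. The same argument in continuous time, without noise, proves the last assertion of the theorem.

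*Step 2: the criterion.* By homogeneity,

$$a^{-2}\big(S_n^l(\theta)-\|Y\|^2\big)=\min_{x_0,u}\big\{E(x,u)^2-2\langle Y/a,Cx\rangle\big\}.$$

For $l\ge2$ we change this problem in three ways. By Lemma 8, each of the minima involved is attained in a fixed set $|x_0|+\|u\|\le c$, so it suffices to compare the objectives on that set.

- Replacing $Y/a$ by $y_\omega$ changes the objective by $O(a+\nu_n/a)=O(a)$.
- Replacing the frozen matrices by $A_\theta^0$ changes it by $O(\varrho(a))$, by Gronwall's lemma.
- Passing to continuous time changes the minimum by $O(\Delta^{1/2})$. In one direction, extend a discrete control as a step function. In the other, replace a control by its cell averages, which does not increase its cost. In both cases the trajectories agree up to $O(\Delta^{1/2})$.

Hence, uniformly in $\theta$, $l\ge2$ and $x^r$,

$$a^{-2}\big(S_n^l(\theta)-\|Y\|^2\big)=\Gamma_\omega(\theta)-\int_0^Ty_\omega^2\,dt+O\big(a+\varrho(a)+\Delta^{1/2}\big), \tag{10}$$

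where

$$\Gamma_\omega(\theta)=\min\Big\{\int_0^T\big(|Cx-y_\omega|^2+u^\top Uu\big)dt:\ \dot x=A_\theta^0x+Bu\Big\}.$$

*Step 3: the minimizer.* The same comparisons show that $\Gamma$ is continuous in $(\omega,\theta)$. Clearly $\Gamma_\omega(2)=0$. If $\Gamma_\omega(\theta)=0$, then $\ddot y_\omega=-\theta y_\omega$. Since $\ddot y_\omega=-2y_\omega$ and $y_\omega\not\equiv0$, this forces $\theta=2$. By compactness, $\Gamma\ge m>0$ on $\{|\omega|=1,\ |\theta-2|\ge\kappa\}$. Choose $a_0$ small and $n$ large, so that the error in (10) is below $m/3$. Every minimizer of $S_n^l$ is then within $\kappa$ of $2$. ∎

## Appendix C. Lower bound

For a smooth curve $z$, write $[z]=(z(0),\dot z(0),\dots,z^{(D-1)}(0))$. Let $\Omega(z)$ be the square matrix whose rows are the derivatives of orders $0,\dots,D-1$ of $C\Psi_z$ at $0$. These rows are the values at $0$ of

$$R_0=C,\qquad R_{j+1}=\dot R_j+R_jA(z),$$

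so $\Omega(z)$ is a smooth function of $[z]$. Proposition 6 below shows that it is invertible. By Taylor's formula, on $[0,T]$,

$$C\Psi_z(t)\,\Omega(z)^{-1}=\big(t^j/j!\big)_{0\le j<D}+O(T^D), \tag{11}$$

uniformly over curves whose derivatives of orders $0,\dots,D$ are bounded. We also use the Hilbert matrix $G=(\int_0^1s^{i+j}ds)_{0\le i,j<D}$, which is positive definite.

*Proof of Theorem 2(a).* We start from one trajectory and adjust both it and the true trajectory until (5) holds.

*Step 1: a family of pairs.* Put $\mu=(h_D(\eta_0)-h_D(\xi_0))/D!$. For $a\in\mathbb R^D$ let

$$P_a(s)=\sum_{j<D}a_js^j+\mu s^D .$$

There is a unique $\bar a$ such that $P_{\bar a}$ is orthogonal on $[0,1]$ to all polynomials of degree less than $D$. Thus $(\int_0^1s^jP_a\,ds)_{j<D}=G(a-\bar a)$. All estimates below are uniform on the ball $|a-\bar a|\le1$.

By transversality, $(\xi,\eta)\mapsto H_D(\eta)-H_D(\xi)$ has a smooth local right inverse sending $0$ to $(\xi_0,\eta_0)$. For small $T$ it provides $(\xi,\eta)=(\xi_0,\eta_0)+O(T)$, continuous in $a$, with

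$$h_j(\eta)-h_j(\xi)=j!\,T^{D-j}a_j\qquad(0\le j<D).$$

Both $X_\xi$ and $X_\eta$ stay in $\mathcal K$ on $[0,T]$. Set $y=CX_\eta$ and $Z=\iota(X_\xi)$. Then $\dot Z=F(Z)$, and Taylor's formula gives

$$(y-CZ)(Ts)=T^D\big(P_a(s)+O(T)\big),\qquad 0\le s\le1. \tag{12}$$

*Step 2: shooting.* Solve

$$\dot z=F(z)+Wq,\qquad \dot q=-A(z)^\top q+C^\top(Cz-y),\qquad z(0)=\iota(\xi),\quad q(0)=0 .$$

This is (4) with $x=z$. As long as $|z-Z|\le1$, (12) gives

$$|\dot z-\dot Z|+|\dot q|\le c\,\big(|z-Z|+|q|+T^D\big).$$

For small $T$ the solution therefore exists on $[0,T]$, depends continuously on $a$, and satisfies $z-Z=O(T^{D+1})$. It follows that $\Psi_z-\Psi_Z=O(T^{D+2})$.

*Step 3: the terminal condition.* The curve $z$ is a fixed point of $Q_y$ as soon as $\int_0^T(Cz-y)C\Psi_z\,dt=0$. Multiply this row vector on the right by $\Omega(Z)^{-1}$, and multiply its entry $j$ by $-j!\,T^{-D-j-1}$. By (11) for $Z$, by (12) and by Step 2, that entry becomes

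$$\int_0^1\big(s^j+O(T)\big)\big(P_a(s)+O(T)\big)\,ds .$$

The condition thus reads $G(a-\bar a)+r_T(a)=0$, where $r_T$ is continuous and $O(T)$. For small $T$, the map $a\mapsto\bar a-G^{-1}r_T(a)$ sends the ball into itself, so Brouwer's theorem gives a solution.

The rescaled entries $s^j+O(T)$ of $C\Psi_z\Omega(Z)^{-1}$ are linearly independent, so $z$ is the unique solution of (3). With $X^*=X_\eta$ we have $|z(t)-\iota(X^*(t))|=\gamma+O(T)$. ∎

*Proof of Theorem 2(b).* Let $y=CX_\eta$ with $\eta\in\{\xi_0,\eta_0\}$. Call a family of smooth curves on $[0,T]$, indexed by small $T$, *tame* if the derivative of each order $k\ge0$ is bounded uniformly in $T$. We claim that if $z$ is tame, then so is $x=Q_y(z)$, and

$$[x]=\Xi\big([z],H_D(\eta)\big)+O(T), \tag{13}$$

where $\Xi$ is a smooth map that depends only on the scheme.

Put $\rho=Cx-y$ and $m=1+|x(0)|$. System (4) is linear with tame coefficients, so every derivative of $x$, $q$ and $\rho$ is $O(m)$. In particular,

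$$\rho(Ts)=P(s)+O(mT^D),\qquad P(s)=\sum_{j<D}\rho^{(j)}(0)T^js^j/j! .$$

By (5) and (11), $\int_0^1(s^j+O(T))P(s)\,ds=O(mT^D)$ for $j<D$. Since $G$ is invertible, the coefficients of $P$ are $O(mT^D)$. Hence $[\rho]=O(mT)$, and the second equation of (4) gives $[q]=O(mT)$.

Let $x^\circ$ solve the first equation of (4) with $q=0$ and $x^\circ(0)=x(0)$. Then $[x]=[x^\circ]+O(mT)$, and $[x^\circ]$ is a smooth function of $([z],x(0))$. Moreover $[Cx^\circ]=\Omega(z)x(0)+v([z])$ with $v$ smooth. Since $[y]=H_D(\eta)$,

$$x(0)=\Omega(z)^{-1}\big(H_D(\eta)-v([z])\big)+O(mT).$$

This forces $m=O(1)$, so $x$ is tame and (13) holds.

A constant curve is tame. By induction on $l$, $z^l(0)$ is, up to $O(T)$, a function of $H_D(\eta)$ alone. Its values for $\eta=\xi_0$ and $\eta=\eta_0$ thus differ by $O(T)$, while the two targets are at distance $\gamma$. ∎

The next argument adapts the triangular structure theory of systems that are observable for every input (Gauthier and Bornard, 1981; Gauthier and Kupka, 2001).

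**Proposition 6.** *If a scheme is well posed on arbitrarily short windows, then $\Omega(z)$ is invertible for every smooth curve $z$.*

*Proof.* We construct constant, linearly independent rows $\pi_1=C,\pi_2,\dots,\pi_D$ such that, for $j<D$ and all $z\in\mathbb R^D$,

$$\pi_jA(z)\in\alpha_j(z)\pi_{j+1}+\operatorname{span}(\pi_1,\dots,\pi_j),\qquad \alpha_j(z)\neq0 .$$

Then $R_j\in\alpha_1\cdots\alpha_j\,\pi_{j+1}+\operatorname{span}(\pi_1,\dots,\pi_j)$ by induction, which proves the proposition.

Suppose $\pi_1,\dots,\pi_k$ have been built, with $k<D$. Let $N\ne\{0\}$ be their common kernel, and let $\ell(z)$ be the restriction of $\pi_kA(z)$ to $N$. For $x\in N$, we have $A(z)x\in N$ if and only if $\ell(z)x=0$.

If $\ell(z_0)=0$, then $N$ is invariant under $A(z_0)$, and the constant curve $z_0$ gives an unobservable system on every window. So $\ell$ never vanishes.

Next suppose that $\ell(z_0)x_0=0$ and $\partial_v\ell(z_0)x_0\ne0$, for some $x_0\in N$ and some direction $v$. The implicit function theorem gives a smooth $s$, defined near $x_0$ in $N$, with $\ell(z_0+s(x)v)x=0$. The vector field $A(z_0+s(x)v)x$ is then tangent to $N$. Its solution $x(t)$ from $x_0$ is nonzero and has $Cx\equiv0$. The curve $z(t)=z_0+s(x(t))v$ therefore gives an unobservable system on all short windows, a contradiction.

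So every $\partial_v\ell(z)$ vanishes on $\ker\ell(z)$, and is a multiple of $\ell(z)$. Hence $\ell/|\ell|$ is constant on $\mathbb R^D$. Take $\pi_{k+1}$ to be any extension of this constant form. ∎

## Appendix D. Convergence of the canonical scheme

We use the linear maps $L$ and $R$ and the constant $c_D$ of Lemmas 9 and 10. One step of the canonical scheme is $z\mapsto LY+R\varphi(z)$. Take $b_D=\min(1,1/(4c_D))$. Under (9), Lemma 10 gives

$$\Lambda\|Rr\|\le\tfrac12\|r\|,\qquad \|Rr\|_\infty\le2c_D\|r\|. \tag{14}$$

*Proof of Theorem 3.* The system $\dot x=Jx$ is observable, so the scheme is well posed. The curve $Z=H_D(X^*)$ satisfies $\dot Z=JZ+B\varphi(Z)$ and $CZ=y$. It has zero cost in the problem frozen at $Z$, so $Z=Ly+R\varphi(Z)$. Thus

$$z^l-Z=R\big(\varphi(z^{l-1})-\varphi(Z)\big).$$

By (14), $\|z^l-Z\|\le\frac12\|z^{l-1}-Z\|$ and $\|z^l-Z\|_\infty\le2c_D\Lambda\|z^{l-1}-Z\|$. ∎

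*Proof of Theorem 5.* Put

$$y=CX^*,\qquad Z=H_{D,\theta^*}(X^*),\qquad \psi_\theta=\varphi_\theta(Z)-\varphi_{\theta^*}(Z),\qquad \phi(t)=t(T-t).$$

By (7), $\varphi_\theta(x)$ is Lipschitz in $\theta$, uniformly in $x$. So $|\psi_\theta|\le c|\theta-\theta^*|$, and $\psi_\theta$ is uniformly Lipschitz in $t$. Take $\Lambda_1$ from Proposition 7 below. We prove that for $n\ge n_0$, for every realization of the noise and uniformly on $\mathcal T$,

$$|\widehat\theta_n^{\,l}-\theta^*|\le c\beta,\qquad \beta:=\nu_n+\Delta+2^{-l}.$$

The theorem then follows from $\mathbb E\nu_n^2=O(1/n)$.

*Step 1: the criterion at $\theta^*$.* Extend $X^*$ slightly beyond $T$, and let $y_i=y(t_i)$. Define

$$\widetilde Z_i=(y_i,\delta y_i,\dots,\delta^{D-1}y_i)^\top,\qquad \widetilde w_i=\delta^Dy_i .$$

Then $\delta\widetilde Z=J\widetilde Z+B\widetilde w$, so $\widetilde Z=Ly+R\widetilde w$. Also $\widetilde Z_i=Z(t_i)+O(\Delta)$ and $\widetilde w_i=\varphi_{\theta^*}(Z(t_i))+O(\Delta)$. For every $\theta$,

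$$z^l-\widetilde Z=L\epsilon+R\big(\varphi_\theta(z^{l-1})-\widetilde w\big). \tag{15}$$

At $\theta=\theta^*$, Lemma 10 and (14) give $\|z^l-\widetilde Z\|\le\frac12\|z^{l-1}-\widetilde Z\|+c(\nu_n+\Delta)$. Hence $\|z^{l-1}-\widetilde Z\|\le c\beta$. Using $\widetilde Z$ as a competitor at iteration $l$,

$$S_n^l(\theta^*)\le\|\epsilon\|^2+\lambda\|\widetilde w-\varphi_{\theta^*}(z^{l-1})\|^2\le\|\epsilon\|^2+c\beta^2. \tag{16}$$

For any $\theta$, (15) gives $\|z^1-z^0\|\le c(1+\nu_n)$. Each step contracts by $\frac12$, so $\|z^l-z^{l-1}\|\le c\beta$.

*Step 2: the cost controls the parameter error.* Now take $\theta=\widehat\theta_n^{\,l}$, and let $u$ be the optimal control at iteration $l$. Put $e=z^l-\widetilde Z$ and $\mathcal E^2=\|Ce\|^2+\lambda\|u\|^2$. Then $\delta e=Je+Bw$ with $w=u+\varphi_\theta(z^{l-1})-\widetilde w$. By Step 1,

$$\|w-u-\psi_\theta\|\le\Lambda\|e\|+c\beta. \tag{17}$$

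Since $w=\delta(B^\top e)$ and $\phi(0)=\phi(T)=0$, summation by parts gives $|\langle\phi,w\rangle|\le c\|e\|$. Proposition 7 and (17) yield

$$|\theta-\theta^*|\le\langle\phi,\psi_\theta\rangle+c\Delta\le c\,(\|e\|+\|u\|+\beta).$$

Inserting this in (17) gives $\|w\|\le c'(\|e\|+\|u\|+\beta)$ for a constant $c'$. Apply Lemma 9 with a fixed $b$ so small that $c_Dbc'\le\frac12$, and absorb $\|e\|$ on the left. We obtain

$$\|e\|+\|w\|+|\theta-\theta^*|\le c\,(\mathcal E+\beta). \tag{18}$$

*Step 3: conclusion.* We have $S_n^l(\theta)=\|\epsilon\|^2+\mathcal E^2-2\langle\epsilon,Ce\rangle$ and $S_n^l(\theta)\le S_n^l(\theta^*)$. By (16), Lemma 8 and (18),

$$\mathcal E^2\le c\nu_n(\|Ce\|+\|w\|)+c\beta^2\le c\beta(\mathcal E+\beta).$$

So $\mathcal E\le c\beta$, and (18) completes the proof. ∎

**Proposition 7.** *Under Conditions 1 to 3 there is a $\Lambda_1\ge\Lambda_0$ such that, for $\Lambda\ge\Lambda_1$, all $\theta\in\Theta$ and all true values in $\mathcal T$,*
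$$\int_0^T\phi\,\psi_\theta\,dt\ge|\theta-\theta^*|.$$

*Proof.* Write $H_\theta=H_{D,\theta}$ and $m_\theta(t)=\operatorname{dist}(Z(t),H_\theta(\mathcal K))$. By (6), for every $\xi\in\mathcal K$,

$$h_{D,\theta}(\xi)\ge h_{D,\theta^*}(X^*)-\Lambda_0|H_\theta(\xi)-Z|-c_1|\theta-\theta^*|,$$

where $c_1$ does not depend on $\Lambda$. By (7), $\psi_\theta\ge(\Lambda-\Lambda_0)m_\theta-c_1|\theta-\theta^*|$. It is therefore enough to show that $\int\phi\,m_\theta\ge c_0|\theta-\theta^*|$ for some $c_0>0$.

For any Lipschitz curve $\xi$ and $V=H_\theta(\xi)$, the definition of the $h_j$ gives, almost everywhere,

$$\big(\dot V_j-V_{j+1}\big)_{1\le j<D}=\partial_xH_{D-1,\theta}(\xi)\,\big(\dot\xi-f_\theta(\xi)\big). \tag{19}$$

The left side is zero when $V=Z$.

Suppose there is no such $c_0$. Then there are true values $(\theta_k^*,x_{0,k}^*)\in\mathcal T$ and parameters $\theta_k\ne\theta_k^*$ whose distance functions $m_k$ satisfy $\int\phi\,m_k=o(s_k)$, where $s_k=|\theta_k-\theta_k^*|$. Passing to a subsequence, assume $(\theta_k,\theta_k^*,x_{0,k}^*)\to(\bar\theta,\theta^*,x_0^*)$.

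If $\bar\theta\ne\theta^*$, then $m_{\bar\theta}\equiv0$. So $Z=H_{\bar\theta}(\xi)$ for a curve $\xi$ in $\mathcal K$, which is Lipschitz by (6). By (19) and Condition 2, $\dot\xi=f_{\bar\theta}(\xi)$. Since $C\xi=CX^*$, this contradicts Condition 3.

If $\bar\theta=\theta^*$, we may assume that $(\theta_k-\theta_k^*)/s_k\to\tau$ with $|\tau|=1$, and that $m_k(t)=o(s_k)$ for almost every $t$. For such $t$, let $\xi_k\in\mathcal K$ attain the distance $m_k(t)$. By (6), $\xi_k-X_k^*(t)=O(s_k)$. Divide the relation $H_{\theta_k}(\xi_k)-H_{\theta_k^*}(X_k^*(t))=o(s_k)$ by $s_k$ and take a limit point. This gives a vector $\zeta(t)$ with

$$\partial_\theta H_{\theta^*}(X^*(t))\,\tau+\partial_xH_{\theta^*}(X^*(t))\,\zeta(t)=0 .$$

Since $\partial_xH$ has full column rank, $\zeta$ extends to a smooth function satisfying this identity for all $t$. Its first row says that $C\zeta=0$. Now apply (19) with parameter $\theta^*+s\tau$ and curve $X^*+s\zeta$, and differentiate at $s=0$. The left side has zero derivative, so Condition 2 gives $\dot\zeta=\partial_xf\,\zeta+\partial_\theta f\,\tau$. This contradicts Condition 3. ∎

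## Appendix E. Genericity

*Proof of Theorem 4.* (a) The map $f\mapsto H_{2d+1}$ is continuous from $C^{2d}(\mathcal K)$ to $C^1(\mathcal K)$. Immersions and injective immersions of $\mathcal K$ form open sets in $C^1$, so $\mathcal G$ is open. Density follows from the transversality argument of Takens (1981), which we give in the form needed here.

First add to $f$ a small affine field $Mx+m$, so that $f'$ is invertible and observable at every equilibrium. The matrices without these two properties form a proper algebraic set $\Sigma$. The excluded pairs $(M,m)$ form the image of $\mathbb R^d\times\Sigma$ under

$$(x,N)\mapsto\big(N-f'(x),\ -f(x)-(N-f'(x))x\big),$$

which is a null set. A ball $\mathcal K'$ with $\mathcal K$ in its interior now contains finitely many equilibria.

Next replace the output $x_1$ by $x_1+P(x)$, where $P$ is a polynomial of degree at most $4d+1$. Such polynomials realize arbitrary derivatives up to order $2d$ at two distinct points. Suppose $f(\xi)\ne0$, and use coordinates near $\xi$ in which $f=\partial/\partial x_1$. In these coordinates one sees that the affine maps

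$$P\mapsto H_{2d+1}(\xi)-H_{2d+1}(\eta)\in\mathbb R^{2d+1}\quad(\eta\ne\xi),\qquad P\mapsto H_{2d}'(\xi)v\in\mathbb R^{2d}\quad(|v|=1)$$

are onto. The pairs $(\xi,\eta)$ and $(\xi,v)$ have dimensions $2d$ and $2d-1$. Each zero set is thus a manifold of dimension one less than the space of polynomials, and its projection on that space is null.

It remains to consider equilibria. Almost every $P$ separates those in $\mathcal K'$. At each of them $H_d'$ is the observability matrix of the linearization, which is invertible for small $P$. Hence there are arbitrarily small $P$ for which $H_{2d}$ is an immersion and $H_{2d+1}$ is injective on $\mathcal K'$. Cut $P$ off outside a neighbourhood of $\mathcal K'$, and use $(x_1+P(x),x_2,\dots,x_d)$ as new coordinates. This turns $f$ into a nearby element of $\mathcal G$.

For $f\in\mathcal G$, apply Theorem 3 with $D=2d+1$ and $\lambda^{1/(2D)}\le b_D/(1+\Lambda)$.

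(b) Since $d\ge2$, there are interior points $\xi_0\ne\eta_0$ with $C\xi_0=C\eta_0$. Choose $f$ equal to $M_1(x-\xi_0)$ near $\xi_0$ and to $M_2(x-\eta_0)$ near $\eta_0$, where $M_1$ and $M_2$ are observable and have disjoint spectra. The pair is a crossing of order $2d$.

If $(v_1,v_2)$ lies in the kernel of the corresponding differential, then $CM_1^jv_1=CM_2^jv_2$ for $j<2d$. The function $Ce^{M_1t}v_1-Ce^{M_2t}v_2$ solves a scalar linear equation of order $2d$ with zero initial data, so it vanishes. The spectra being disjoint, each term vanishes, and observability gives $v_1=v_2=0$. The crossing is therefore transversal.

By the inverse function theorem, all fields near $f$ have a transversal crossing of order $2d$. This neighbourhood meets $\mathcal G$ in a nonempty open set, which contains polynomial fields because they are dense. For a field in this set, take any scheme of dimension $D\le2d$. Either it is ill posed on all sufficiently short windows, or Theorem 2(a) applies to it. ∎

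## Appendix F. Useful lemmas

Each lemma holds in continuous time, and also on the grid for all sufficiently large $n$.

**Lemma 8.** *Fix $T$, $B$ and $U$. Let $\mathcal A$ be a compact set of continuous matrix functions on $[0,T]$, each defining an observable system. There are $r,c>0$ such that, if $\widetilde A$ is uniformly within $r$ of an element of $\mathcal A$ and $\delta x=\widetilde Ax+Bu$, then*

$$\|x\|_\infty+\|\delta x\|\le cE(x,u).$$

*On the grid we also have $|\langle\epsilon,Cx\rangle|\le c\nu_nE(x,u)$.*

*Proof.* Let $\Psi$ be the transition matrix of $\widetilde A$. By Gronwall's lemma, $\Psi$ is bounded and $\|x-\Psi x(0)\|_\infty\le c\|u\|$. By compactness, the Gramians $\int\Psi^\top C^\top C\Psi$ of the elements of $\mathcal A$ are uniformly positive definite. Perturbing the matrices changes the Gramians by $O(r)$. Discretizing changes them by $o(1)$, uniformly on the equicontinuous set $\mathcal A$. Hence

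$$|x(0)|\le c\|C\Psi x(0)\|\le cE(x,u),$$

and the first bound follows. With $s_k=\Delta\sum_{i\le k}\epsilon_i$, summation by parts gives

$$\langle\epsilon,Cx\rangle=s_nCx_n-\Delta\sum_{i<n}s_i\,C\delta x_i ,$$

which proves the second. ∎

In particular $E$ is a norm equivalent to $|x(0)|+\|u\|$, so the associated quadratic problems have unique minimizers.

**Lemma 9.** *Let $B=(0,\dots,0,1)^\top$ and fix $0<b\le\min(1,T)$. There is a constant $c_D$, depending only on $D$, such that every solution of $\delta x=Jx+Bw$ satisfies*

$$b^{1/2}\|x\|_\infty+\|x\|\le c_D\big(b^{1-D}\|Cx\|+b\|w\|\big).$$

*Proof.* On a window $I=[t_0,t_0+b]$, put $\widetilde x_j(s)=b^{j-1}x_j(t_0+bs)$ for each coordinate $j$, and $\widetilde w(s)=b^Dw(t_0+bs)$. These satisfy the same equation on $[0,1]$. Lemma 8 gives

$$b^{1/2}\sup_I|x|\le c\,\big(b^{1-D}\|Cx\|_I+b\|w\|_I\big),$$

where the norms are restricted to $I$ and $c$ depends only on $D$. Cover $[0,T]$ by such windows, with each point in at most three of them, then square and add. On the grid, use windows of $\lfloor b/\Delta\rfloor$ steps, whose length lies in $[b/2,b]$. ∎

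**Lemma 10.** *With $B$ as in Lemma 9, the minimizer of $\|Cx-Y\|^2+\lambda\|w-r\|^2$ subject to $\delta x=Jx+Bw$ has the form $x=LY+Rr$, with $L$ and $R$ linear. If $b=\min(T,\lambda^{1/(2D)})\le1$, then*

$$b^{1/2}\|Rr\|_\infty+\|Rr\|\le2c_D\,b\,\|r\|.$$

*On the grid, $\|L\epsilon\|\le c\nu_n$.*

*Proof.* The minimizer is unique and solves linear normal equations. Take $Y=0$. Testing the normal equations against the minimizer itself gives

$$\|Cx\|^2+\lambda\|w\|^2=\lambda\langle r,w\rangle .$$

Thus $\|w\|\le\|r\|$ and $\|Cx\|\le\lambda^{1/2}\|r\|$. Since $x(0)$ is optimal, $\|Cx\|$ is also at most its value for the same $w$ and zero initial state. That value is at most $T^D\|w\|$, because each of the $D$ integrations, or discrete summations, has norm at most $T$. So $\|Cx\|\le b^D\|r\|$, and Lemma 9 gives the bound on $R$.

For $Y=\epsilon$ and $r=0$, comparison with $x=0$ gives $E(x,w)^2\le2\langle\epsilon,Cx\rangle$. Lemma 8 then yields $\|L\epsilon\|\le c\nu_n$. ∎

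## References

Aeyels, D. (1981) Generic observability of differentiable systems. *SIAM J. Control Optim.*, **19**, 595–603.

Andrieu, V. and Praly, L. (2006) On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.*, **45**, 432–456.

Bell, B. M. (1994) The iterated Kalman smoother as a Gauss–Newton method. *SIAM J. Optim.*, **4**, 626–636.

Çimen, T. and Banks, S. P. (2004) Nonlinear optimal tracking control with application to super-tankers for autopilot design. *Automatica*, **40**, 1845–1863.

Clairon, Q. (2018) A regularization method for the parameter estimation problem in ordinary differential equations via discrete optimal control theory. arXiv:1810.03866.

Clairon, Q. and Brunel, N. J.-B. (2014) State and parameter estimation of partially observed linear ordinary differential equations with deterministic optimal control. arXiv:1410.7558.

Clairon, Q., Pasin, C., Balelli, I., Thiébaut, R. and Prague, M. (2021) Parameter estimation in nonlinear mixed effect models based on ordinary differential equations: an optimal control approach. arXiv:2102.11543.

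Gauthier, J.-P. and Bornard, G. (1981) Observability for any $u(t)$ of a class of nonlinear systems. *IEEE Trans. Automat. Control*, **26**, 922–926.

Gauthier, J.-P., Hammouri, H. and Othman, S. (1992) A simple observer for nonlinear systems: applications to bioreactors. *IEEE Trans. Automat. Control*, **37**, 875–880.

Gauthier, J.-P. and Kupka, I. (2001) *Deterministic Observation Theory and Applications*. Cambridge University Press.

Gugushvili, S. and Klaassen, C. A. J. (2012) $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli*, **18**, 1061–1098.

Hespe, C. and Werner, H. (2021) Convergence properties of fast quasi-LPV model predictive control. In *Proc. 60th IEEE Conference on Decision and Control*.

McShane, E. J. (1934) Extension of range of functions. *Bull. Amer. Math. Soc.*, **40**, 837–842.

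Sontag, E. D. (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, **12**, 553–583.

Takens, F. (1981) Detecting strange attractors in turbulence. In *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics **898**, 366–381. Springer.
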